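# A Short Proof of Asymptotic Optimality for Quantile Model Averaging of Partially Linear Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lv and Ma (2026) average partially linear additive quantile models with weights chosen by a penalized integrated check loss. Their main theorem states that these weights are asymptotically optimal for out-of-sample prediction. We give a short, self-contained proof that requires no convergence of the candidate estimators. Convexity places all fitted models in one finite-dimensional ball, and a single moment bound compares the empirical and true losses on that ball. The proof uses only some of the original conditions, allows any number of candidate models, and gives a rate. We make explicit one tail condition on the linearly entering covariates. Given the original conditions, it is automatic when these covariates are bounded, or when their one-dimensional projections have bounded third moments. An example in which the covariate distribution varies with the sample size shows that the theorem is false without a condition of this kind.

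*Key words and phrases:* Asymptotic optimality, Convexity, Model averaging, Partially linear additive models, Symmetrization.

## 1. Introduction

A partially linear additive model (PLAM) lets some covariates act linearly and the others through smooth functions. The right division is seldom known, which makes it natural to fit several divisions and combine their predictions. Lv and Ma (2026) do this for the whole conditional quantile process, using the coefficient model of Frumento and Bottai (2016). Their Theorem 1 states that the prediction error of the combination, divided by that of the best combination, tends to one in probability.

Optimality of this kind was established for linear quantile regression by Lu and Su (2015). Extensions include Wang et al. (2023), Guo and Zhang (2022), and Lv (2022), who already uses the integrated loss. The usual argument first shows that all candidate estimators converge to their pseudo-true parameters. Lv and Ma (2026) take this route, with three technical lemmas and a proposition giving a uniform rate. The general treatment of Gu et al. (2025) assumes such a rate and restricts the number of candidates. The finite-sample theory of Yu et al. (2026) also passes through parameter error bounds, and requires a twice differentiable fitting criterion.

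In this paper, we show that the convergence step can be omitted. The only property of a fitted candidate that we use is that its empirical loss does not exceed that of the zero function. Since the check loss grows linearly, this confines every candidate to a ball. The ball is convex, so it contains every weighted average as well. The same uniform bound that confines the candidates then shows that the selected weights are nearly optimal.

This has three benefits. First, the proof needs no quadratic expansion, exponential inequality, covering argument or union bound. Second, the restrictions on the number of models disappear. Third, the proof identifies what is needed of the covariates. Lv and Ma describe their Condition (C1)(ii) as a boundedness requirement on the covariates, but as printed it covers only those entering nonlinearly. For the others we use a tail condition, (C7), which is weaker than boundedness. It is our only addition to their list of conditions, and we prove that it cannot simply be deleted. Our numbering and comparisons refer to the main text of their preprint; we have not seen its supplement.

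The tools are classical. Lemma 1 is the standard symmetrization and contraction bound (Ledoux and Talagrand, 1991; Bartlett and Mendelson, 2002), with the short contraction argument found in Meir and Zhang (2003). We include its full proof. Confining a minimizer by convexity is the device of Hjort and Pollard (1993). It is combined with norm comparisons or small-ball conditions in Mendelson (2014) and Chinot et al. (2018), the works closest to ours in method. Proving risk consistency without parameter consistency follows Greenshtein and Ritov (2004). Our contribution is the observation that one ball centered at zero handles both the fitting stage and the weighting stage.

Section 2 describes the estimator, Section 3 states the results, and Section 4 concludes. The complete proof is in Sections S1 and S2 of the Supplementary Material below. Section S3 discusses (C7) and is not used in the proof.

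## 2. Methodology

### 2.1 Model and Estimation

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)\in\mathbb R\times\mathbb R^p$. Candidate $s\in\{1,\dots,S\}$ treats the $p_s$ covariates indexed by $\mathcal A_s$ nonlinearly and the rest linearly. Its regressor vector is
$$
Z^{(s)}=\Big(\psi_j(X_j)^\top,\ j\in\mathcal A_s;\ \ \tilde X_s^\top/\sqrt{J_n}\Big)^\top,\qquad \tilde X_s=(1,X_{\mathcal A_s^c}^\top)^\top .
$$
Here $\psi_j$ is the vector of $J_n$ centered B-splines attached to the $j$th covariate. The length of $Z^{(s)}$ is $\phi_s=1+p_sJ_n+p-p_s$, and $\bar\phi=\max_s\phi_s$. The numbers $p$, $J_n$ and $S$ may grow with $n$, so we allow the law of $(Y,X)$ to depend on $n$.

Fix linearly independent functions $b_1,\dots,b_K\in L^2(0,1)$. Put $b=(b_1,\dots,b_K)^\top$ and $D^{(s)}(\tau)=b(\tau)\otimes Z^{(s)}$. The $s$th model is the linear space
$$
\mathcal F_s=\big\{q(X,\tau)=D^{(s)}(\tau)^\top\zeta:\ \zeta\in\mathbb R^{K\phi_s}\big\}.
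$$
With $\rho_\tau(u)=u\{\tau-I(u<0)\}$, define the convex functionals
$$
R_n(q)=\frac1n\sum_{i=1}^n\int_0^1\rho_\tau\{Y_i-q(X_i,\tau)\}\,d\tau,\qquad R(q)=E\int_0^1\rho_\tau\{Y-q(X,\tau)\}\,d\tau .
$$
The fitted candidate $\hat\mu^{(s)}$ is any measurable minimizer of $R_n$ over $\mathcal F_s$.

### 2.2 Weight-Choosing Criterion

Let $\mathbb W$ be the unit simplex in $\mathbb R^S$, and let $\hat\mu^{[w]}=\sum_sw_s\hat\mu^{(s)}$. Given $\lambda_n>0$, the selected weight $\hat w$ minimizes
$$
\mathcal Q_n(w)=R_n(\hat\mu^{[w]})+\frac{\lambda_n}{n}\sum_{s=1}^Sw_s\phi_s
$$
over $\mathbb W$. The out-of-sample average quantile prediction error is
$$
\mathrm{OAQPE}_n(w)=R(\hat\mu^{[w]}),
$$
where the fitted function is held fixed in the expectation. We take $E|Y|<\infty$ throughout, since otherwise this error is infinite for every $w$.

## 3. Theoretical results

Let $f(\cdot|X)$ be the conditional density of $Y$, and let $\mu(X,\tau)$ be its $\tau$th quantile. Let $q_0^{(s)}$ minimize $R$ over $\mathcal F_s$, and set
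$$
\Sigma^{(s)}=E\int_0^1D^{(s)}D^{(s)\top}d\tau,\qquad A^{(s)}=E\int_0^1f(q_0^{(s)}|X)D^{(s)}D^{(s)\top}d\tau,
$$
$$
C^{(s)}=\mathrm{Cov}\int_0^1\{\tau-I(Y<q_0^{(s)})\}D^{(s)}d\tau .
$$
The conditions of Lv and Ma (2026) are as follows. Bounds and limits are understood to be uniform in $s$, and unindexed constants do not depend on $n$.

**(C1)** (i) The observations are i.i.d., and $E\mu^4(X,\tau)=O(1)$ for each $\tau$. (ii) Each nonlinearly entering covariate is supported on a fixed compact interval, where its density lies between two positive constants. (iii) The eigenvalues of $E\tilde X_s\tilde X_s^\top$ lie between two positive constants.

**(C2)** For large $n$ and $j\in\mathcal A_s$, the eigenvalues of $J_nn^{-1}\sum_i\psi_j(X_{ij})\psi_j(X_{ij})^\top$ lie between two positive constants.

**(C3)** $f(\cdot|X)\le\bar f<\infty$, and $f(\cdot|X)$ has a uniformly bounded derivative.

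**(C4)** There are positive finite numbers, possibly depending on $\phi_s$, such that

(i) $\underline c_{A^{(s)}}\le J_n\lambda_{\min}(A^{(s)})\le J_n\lambda_{\max}(A^{(s)})\le C_0J_n\lambda_{\max}(\Sigma^{(s)})\le\bar c_{A^{(s)}}$, for a constant $C_0$;

(ii) $\underline c_{C^{(s)}}\le J_n\lambda_{\min}(C^{(s)})\le J_n\lambda_{\max}(C^{(s)})\le\bar c_{C^{(s)}}$;

(iii) $(\bar c_{A^{(s)}}+\bar c_{C^{(s)}})/\phi_s=O(\underline c_{A^{(s)}}^2)$.

**(C5)** Write $\underline c_A,\underline c_C$ for the minima over $s$ and $\bar c_A,\bar c_C$ for the maxima. (i) $p^2J_n^2/(n\underline c_C^2)\to0$ and $p\bar\phi J_n\log n/n\to0$. (ii) $Sn^{-L^2\bar\phi\underline c_A^3/(4\bar c_A\bar c_C)}\to0$ for a large constant $L$.

**(C6)** $\lambda_n\bar\phi=o(n)$.

Their theorem also assumes
$$
p^{3/2}\bar\phi^{3/2}S\log n/n\to0. \tag{3.1}
$$
We will not need (3.1). Our tail condition is the following.

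**(C7)** There is a constant $M$ such that $E\{g^2I(g^2>Mp)\}\le\frac12Eg^2$ whenever $g=v^\top Z^{(s)}$ with $\|v\|=1$.

B-splines are nonnegative and sum to one, so $\|\psi_j\|\le2$ after centering. For uniformly bounded covariates, therefore, $\|Z^{(s)}\|^2\le Mp$ for some $M$, and the left side in (C7) is zero.

Put
$$
\delta_n=\frac{pJ_n}{\sqrt{n\,\underline c_C}} .
$$

**Proposition 1.** *Suppose that the observations are i.i.d. with $0<E|Y|<\infty$, and that (C7) and the lower bound in (C4)(ii) hold. There is a constant $c_1$, depending only on $M$ and $b$, such that for every $S$ and every $t\in(0,1]$,*
$$
\mathrm{OAQPE}_n(\hat w)\le\inf_{w\in\mathbb W}\mathrm{OAQPE}_n(w)+tE|Y|+\frac{\lambda_n\bar\phi}{n}
$$
*with probability at least $1-c_1\delta_n/t$.*

**Theorem 1.** *Assume (C1)(i), the bound $f\le\bar f$ in (C3), the lower bound in (C4)(ii), the first limit in (C5)(i), (C6) and (C7). Then, with no restriction on $S$,*
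$$
\frac{\mathrm{OAQPE}_n(\hat w)}{\inf_{w\in\mathbb W}\mathrm{OAQPE}_n(w)}=1+O_p\Big(\delta_n+\frac{\lambda_n\bar\phi}{n}\Big)=1+o_p(1).
$$

**Remark 1.** As in the original theorem, all candidates may be misspecified, $p$, $J_n$ and $S$ may diverge, and the eigenvalue lower bounds may tend to zero.

**Remark 2.** Unbounded covariates are allowed. Section S3.1 shows that (C1)–(C4) imply (C7) in each of two cases:

(a) $E|u^\top\tilde X_s|^3$ is bounded uniformly over $n$, $s$ and unit vectors $u$;

(b) the law of $X$ is fixed and $\underline c_C$ is bounded away from zero.

On the other hand, Section S3.2 gives a sequence of laws satisfying (C1)–(C6) and (3.1) for which the ratio in Theorem 1 tends to infinity, however the minimizers are chosen. Some tail condition must therefore be read into the original statement.

## 4. Concluding Remarks

Under the conditions of Theorem 1, asymptotic optimality follows from convexity and a uniform law of large numbers on one ball. The number of candidates is irrelevant because all of them lie in a common space of dimension $O(pJ_n)$.

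Like the original result, Theorem 1 compares total prediction errors, which are bounded away from zero. Xu et al. (2023) and Gu et al. (2025) study a more demanding ratio in which the error of the true quantile function is first subtracted. We make no claim about that ratio.

## Supplementary Material

### S1. Technical lemmas

Let $\mathcal F=\mathcal F_1+\dots+\mathcal F_S$, with norm $\|q\|_2=\{E\int_0^1q^2(X,\tau)d\tau\}^{1/2}$. Functions that agree almost everywhere are identified. Every model is built from the constant, the covariates and their splines, so
$$
d_n:=\dim\mathcal F\le K(1+p+pJ_n)\le3KpJ_n .
$$

**Lemma 1.** *Let $B=\{q\in\mathcal F:\|q\|_2\le r\}$ and $\Delta=\sup_B(R_n-R)+\sup_B(R-R_n)$. Then $E\Delta\le4r\sqrt{d_n/n}$.*

*Proof.* Take uniform variables $\tau_i$ on $(0,1)$ and symmetric random signs $\sigma_i$, independent of each other and of the data. Write $q_i=q(X_i,\tau_i)$ and $h_i(u)=\rho_{\tau_i}(Y_i-u)$, and mark an independent copy by primes. Then $R_n(q)$ is the conditional mean of $n^{-1}\sum_ih_i(q_i)$ given the data. By Jensen's inequality and symmetry,
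$$
nE\sup_B\{\pm(R_n-R)\}\le E\sup_B\sum_i\sigma_i\{h_i(q_i)-h_i'(q_i')\}\le2E\sup_B\sum_i\sigma_ih_i(q_i).
$$
Each $h_i$ is 1-Lipschitz. Condition on everything but $\sigma_i$, and let $H(q)$ be the sum of the other terms. Then
$$
\begin{aligned}
2E_{\sigma_i}\sup_{q\in B}\{H(q)+\sigma_ih_i(q_i)\}
&=\sup_{q,\tilde q\in B}\{H(q)+H(\tilde q)+h_i(q_i)-h_i(\tilde q_i)\}\\
&\le\sup_{q,\tilde q\in B}\{H(q)+H(\tilde q)+|q_i-\tilde q_i|\}\\
&=2E_{\sigma_i}\sup_{q\in B}\{H(q)+\sigma_iq_i\}.
\end{aligned}
$$
The last equality holds because $q$ and $\tilde q$ may be interchanged. We can thus remove the $h_i$ one at a time. If the entries of $e=(e_1,\dots,e_{d_n})^\top$ form an orthonormal basis of $\mathcal F$, what remains is
$$
E\sup_B\sum_i\sigma_iq_i=rE\Big\|\sum_i\sigma_ie(X_i,\tau_i)\Big\|\le r\sqrt{nd_n}.
$$
Adding the bounds for the two signs proves the lemma. ∎

**Lemma 2.** *Under (C7) and the lower bound in (C4)(ii), every $q$ in any $\mathcal F_s$ satisfies*
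$$
\|q\|_2\le\kappa_n\,E\int_0^1\rho_\tau\{-q(X,\tau)\}\,d\tau,\qquad\kappa_n=c_2\sqrt{pJ_n/\underline c_C},
$$
*where $c_2$ depends only on $M$ and $b$.*

*Proof.* Let $\gamma_k$ be the $L^2(0,1)$ norm of $b_k$, and let $g=v^\top Z^{(s)}$ with $\|v\|=1$. Since $|\tau-I(\cdot)|\le1$, the Cauchy–Schwarz inequality gives $\zeta^\top C^{(s)}\zeta\le\zeta^\top\Sigma^{(s)}\zeta$ for all $\zeta$. Taking $\zeta=(v^\top,0,\dots,0)^\top$ yields
$$
\gamma_1^2\,Eg^2\ge\underline c_C/J_n. \tag{S.1}
$$
By (C7), $Eg^2\le2E\{g^2I(g^2\le Mp)\}\le2\sqrt{Mp}\,E|g|$. Dividing by $(Eg^2)^{1/2}$ and using (S.1), we obtain
$$
(Eg^2)^{1/2}\le\kappa_n'E|g|,\qquad\kappa_n'=2\gamma_1\sqrt{MpJ_n/\underline c_C}.
$$
By homogeneity, this holds for every $v$.

The map $a\mapsto\int_0^1\rho_\tau\{-a^\top b(\tau)\}d\tau$ on $\mathbb R^K$ is continuous, positively homogeneous, and positive for $a\ne0$. By compactness, it is at least $c_b\sum_k\gamma_k|a_k|$ for some $c_b>0$. Write $q=\sum_kb_kg_k$ with each $g_k$ linear in $Z^{(s)}$. Then
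$$
\|q\|_2\le\sum_k\gamma_k(Eg_k^2)^{1/2}\le\kappa_n'E\sum_k\gamma_k|g_k|\le\frac{\kappa_n'}{c_b}E\int_0^1\rho_\tau(-q)\,d\tau .\qquad∎
$$

### S2. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Put $m=E|Y|$, and take $r=2\kappa_nm$ in Lemma 1. By Markov's inequality,
$$
P(\Delta\ge tm)\le8\kappa_n\sqrt{d_n/n}\,/\,t\le c_1\delta_n/t .
$$
Outside this event,
$$
R(q)-R(\tilde q)<R_n(q)-R_n(\tilde q)+tm\qquad\text{for all }q,\tilde q\in B. \tag{S.2}
$$

We claim that (S.2) forces every $\hat\mu^{(s)}$ into $B$. Otherwise, the segment from $0$ to $\hat\mu^{(s)}$ contains some $q\in\mathcal F_s$ with $\|q\|_2=r$. Since $R_n(\hat\mu^{(s)})\le R_n(0)$, convexity gives $R_n(q)\le R_n(0)$. Hence $R(q)-R(0)<m$ by (S.2). But $\rho_\tau$ is subadditive and $\rho_\tau(Y)+\rho_\tau(-Y)=|Y|$, so
$$
\rho_\tau(Y-q)-\rho_\tau(Y)\ge\rho_\tau(-q)-|Y| .
$$
Integrating and applying Lemma 2 gives $R(q)-R(0)\ge r/\kappa_n-m=m$, a contradiction.

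Since $B$ is convex, it contains $\hat\mu^{[w]}$ for every $w\in\mathbb W$. The definition of $\hat w$ gives $R_n(\hat\mu^{[\hat w]})-R_n(\hat\mu^{[w]})\le\lambda_n\bar\phi/n$. Apply (S.2) to this pair and take the infimum over $w$. ∎

**Proof of Theorem 1.** It remains to bound the denominator from below. Let $\nu=E|Y-\mu(X,1/2)|$. A median minimizes mean absolute deviation, so every $q\in\mathcal F$ satisfies
$$
R(q)\ge\int_0^1\min(\tau,1-\tau)\,E|Y-q(X,\tau)|\,d\tau\ge\nu/4 .
$$
Since $f\le\bar f$, we have $P\{|Y-\mu(X,1/2)|\le1/(4\bar f)\}\le1/2$, and so $\nu\ge1/(8\bar f)$. By (C1)(i), $E|Y|\le\nu+E|\mu(X,1/2)|=O(\nu)$.

Proposition 1 now shows that, for a constant $c_3$, the ratio lies between $1$ and $1+c_3(t+\lambda_n\bar\phi/n)$ with probability at least $1-c_1\delta_n/t$.

Applying (S.1) to the intercept $g=J_n^{-1/2}$ gives $\underline c_C\le\gamma_1^2$. Therefore $\delta_n^2\le\gamma_1^2p^2J_n^2/(n\underline c_C^2)\to0$. Taking $t$ to be a large multiple of $\delta_n$ gives the stated rate, which tends to zero by (C6). ∎

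### S3. The tail condition

#### S3.1 Verification of Remark 2

For a unit vector $v$, write $g=v^\top Z^{(s)}=g_0+W/\sqrt{J_n}$. Here the spline part satisfies $g_0^2\le4p$, and $W=u^\top\tilde X_s$ with $\|u\|\le1$. If $M\ge16$ and $g^2>Mp$, then $|g|\le2|W|/\sqrt{J_n}$. Hence
$$
J_nE\{g^2I(g^2>Mp)\}\le4E\{W^2I(W^2>MpJ_n/4)\}. \tag{S.3}
$$

In case (a), the right side is at most a constant times $(MpJ_n)^{-1/2}$. Since $\bar f\,\Sigma^{(s)}-A^{(s)}$ is positive semidefinite, $J_nEg^2\ge\underline c_{A^{(s)}}/(\bar f\gamma_1^2)$. The intercept entry of $\Sigma^{(s)}$ shows that $\bar c_{A^{(s)}}\ge C_0\gamma_1^2$. By (C4)(iii) and $\phi_s\le2pJ_n$, it follows that $\underline c_{A^{(s)}}$ is at least a positive constant times $(pJ_n)^{-1/2}$. Thus (C7) holds for large $M$.

In case (b), $W^2\le1+\|X\|^2$, which is integrable by (C1). The right side of (S.3) therefore tends to zero uniformly as $M\to\infty$, while $J_nEg^2$ is bounded away from zero by (S.1). Again (C7) holds for large $M$.

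#### S3.2 Failure without a tail condition

Take $p=3$, $S=2$, $\mathcal A_s=\{s\}$, cubic splines with fixed knots, and $\lambda_n=\log(n)/2$. Let $K=1$ and $b\equiv1$, so that the integrated loss is $|Y-q|/2$. Take the following independent variables:

- $X_1$ and $X_2$ are uniform on $[0,1]$;
- $\xi$ is a symmetric random sign, and $\epsilon$ is standard normal;
- $T$ equals each of $\pm n$ with probability $1/(2n^2)$, and is zero otherwise.

Set
$$
Y=\xi+\epsilon,\qquad X_3=X_1^2+\eta\xi+T .
$$

*The original conditions hold.* Given $X$, the law of $Y$ is a mixture of $N(1,1)$ and $N(-1,1)$, which gives (C1)(i) and (C3). Condition (C1)(ii) is immediate, and (C2) follows from the law of large numbers.

At $\eta=0$, $Y$ is independent of $X$ and has a positive symmetric density $f_Y$. The unique risk minimizer is then $q_0^{(s)}=0$, so $A^{(s)}=f_Y(0)\Sigma^{(s)}$ and $C^{(s)}=\Sigma^{(s)}/4$. Because $ET=0$ and $ET^2=1$, the matrix $\Sigma^{(s)}$ is positive definite and does not depend on $n$.

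For fixed $n$, the risk is continuous in $(\zeta,\eta)$ and convex in $\zeta$, so its minimizer is continuous at $\eta=0$. Conditioning on $(X_1,X_2,\xi,T)$ shows that the three matrices are continuous there as well. We may therefore choose $\eta=\eta_n\in(0,n^{-2}]$ so small that (C1)(iii) and (C4) hold with constants free of $n$. All dimensions are fixed, so (C5), (C6) and (3.1) follow.

*The conclusion fails.* Let $V$ be the fixed finite-dimensional space spanned by $\xi$, the constants, and the splines in $X_1$ and $X_2$. Each $q\in\mathcal F$ can be written as $q=q^\circ+\beta(q)T$, where $q^\circ\in V$ and $\beta(q)$ is the coefficient of $X_3$. The coefficient of $\xi$ in $q^\circ$ is $\eta\beta(q)$. With probability at least $1-1/n$, all sampled values of $T$ vanish, and then $R_n(q)=R_n(q^\circ)$ for all $q$. We work on this event.

On $V$, the risk $R$ is coercive and has the unique minimizer $\xi$. By the proof of Lemma 1, $R_n\to R$ in probability, uniformly on bounded subsets of $V$. Convexity then gives two facts. The set $\{v\in V:R_n(v)\le R_n(0)\}$ is bounded in probability. Also, any $v_n\in V$ with $R_n(v_n)\le R_n(\xi)+o(1)$ converges to $\xi$ in probability.

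The first model contains $q=(X_3-X_1^2)/\eta$, for which $q^\circ=\xi$. Hence $R_n(\hat\mu^{[\hat w]})\le R_n(\xi)+\lambda_n\bar\phi/n$, and so $\eta\beta(\hat\mu^{[\hat w]})\to1$ in probability. Since $T$ is symmetric and independent of $Y-q^\circ$, every $q\in\mathcal F$ satisfies $R(q)\ge|\beta(q)|E|T|/2=|\beta(q)|/(2n)$. Therefore
$$
\mathrm{OAQPE}_n(\hat w)\ge\{1+o_p(1)\}\,n/2 .
$$

In the second model, $\beta(q)$ is also the coefficient of $X_1^2$ in $q^\circ$. Since $R_n(\hat\mu^{(2)})\le R_n(0)$, both $(\hat\mu^{(2)})^\circ$ and $\beta(\hat\mu^{(2)})$ are bounded in probability. Thus $\inf_w\mathrm{OAQPE}_n(w)\le R(\hat\mu^{(2)})=O_p(1)$, and the ratio tends to infinity in probability.
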